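# Existence and nonexistence of risk-averse equilibria in energy markets: two-stage and multistage formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy markets are often modeled by complementarity problems in which price-taking agents apply a risk measure to their profit and cannot trade risk. We determine which spectral risk measures guarantee that such a model has a solution on an arbitrary probability space. Our markets have bounded convex data, a price cap and a price floor, and constraints satisfying an error bound. The answer depends only on the set of confidence levels mixed by the measure. With two stages, or with any number of stages and nested evaluation of risk, all these markets have an equilibrium if and only if the set has Lebesgue measure zero. With three or more stages and risk measured once, on the total profit, the exact condition is that the set be finite. In particular, for the Gini measure there is a two-stage market with one good and two producers that has no equilibrium, although the corresponding cost-minimization model always has one. As a complement, we show that two-stage markets with semialgebraic data have an equilibrium for every spectral measure.

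## 1 Introduction

Investors in power plants, reservoirs and gas infrastructure commit their money long before prices are known, and can hedge only part of the resulting risk. A standard way to study the consequences, due to Ehrenmann and Smeers [7], lets each agent optimize a risk measure of its own profit at given prices, and requires the prices to clear the market. The result is a complementarity problem.

Luna, Sagastizábal and Solodov [16] state this problem on a general probability space and compare it with a game whose players minimize costs. The two formulations are equivalent for risk-neutral agents. Under risk aversion they are not, because the players of the game hedge their costs and value their revenue in mean. The complementarity model thus loses the convex problem that would provide its solutions, and [16] does not address whether it has any. That work closes by pointing to multistage models, and to time consistency as one of their difficulties.

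For finitely many scenarios much is known: existence, approximation and multiplicity of equilibria are studied in [17], [1], [11]. When markets for risk are complete, equilibria are again given by an optimization problem [20], [19], [9]. For incomplete security markets with a continuum of states, which form a different model, there are both counterexamples [18] and existence theorems [4]. To our knowledge, it was not known which risk measures make the model of [7], [16] solvable, or even whether a spectral measure can make it unsolvable.

In this work we settle the question for spectral risk measures, that is, for mixtures of Average Values-at-Risk. We consider convex markets with bounded data and prices, under an error bound on the constraints. Let $\Lambda$ be the set of confidence levels in the mixture. Theorem 3 shows that all such markets have an equilibrium exactly under the following conditions.

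| Model | Condition |
|---|---|
| Two stages, as in [7], [16] | $\Lambda$ has Lebesgue measure zero |
| Any number of stages, nested (time-consistent) risk | $\Lambda$ has Lebesgue measure zero |
| Three or more stages, risk of the total profit | $\Lambda$ is finite |

The measure used in [16] passes all three tests. The Gini, exponential and Wang measures fail all three, in a market with one good, constant demand and two producers. The cost-hedging model is solvable in every case, so the two formulations differ even in whether they have a solution. Our counterexample uses a smooth concave technology that is not semialgebraic, and Theorem 11 shows that with two stages non-semialgebraic data are unavoidable.

Several tools come from elsewhere. Jacobovic and Solan [12] approximate nested information by finite structures, and a later version of that paper, with Levy, selects accumulation points level by level to obtain exact Bayesian equilibria. Our auxiliary Lemma 6 adapts this scheme, and we claim no novelty for it. Lemma 5 combines Artstein's form of Fatou's lemma [3], the conditional atoms of Dynkin and Evstigneev [5], and purification with countably many labels as in Edwards [6]. The counterexample is inspired by the failure of purification in games with uncountably many actions [14]. The contribution here is the treatment of infinitely many confidence levels, with existence and nonexistence results that meet exactly.

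We end with some notation. The normal cone to a convex set $K$ at $y$ is $\mathscr N_K(y)$, which is empty if $y\notin K$, and $\operatorname{Proj}_K$ is the projection onto $K$. Relations between random variables hold almost surely (a.s.). We use standard facts on measurable selections [22, Chapter 14] without comment.

## 2 A Multistage Market with Risk-Averse Agents

Information is revealed along a filtration $\mathscr F_0\subset\dots\subset\mathscr F_T=\mathscr F$ of a complete probability space $(\Omega,\mathscr F,\mathbb P)$, where $T\ge1$ and $\mathscr F_0$ is generated by the null sets. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$. A process $y=(y_0,\dots,y_T)$ is *adapted* if each $y_t$ is $\mathscr F_t$-measurable. The two-stage case is $T=1$.

### 2.1 Agents, Prices, and Market Clearing

Agent $i=1,\dots,N$ chooses a *feasible plan*, meaning an adapted process $x^i$ with $x^i(\omega)\in X^i(\omega)\subset\mathbb R^{n_i}$. At stage $t$ it sells the vector of goods $S^i_tx^i_t$, for a given matrix $S^i_t$. At adapted prices $\pi$ its loss is
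$$Y^i(x^i,\pi,\omega)=c^i(x^i,\omega)-\sum_{t=0}^T\langle\pi_t,S^i_tx^i_t\rangle. \tag{1}$$
Prices lie in a box $\Pi_t=[PF_t,PC_t]$, between a floor and a cap. For a demand $D_t$, the market clears when
$$D_t-\sum_{i=1}^NS^i_tx^i_t\in\mathscr N_{\Pi_t}(\pi_t),\qquad t=0,\dots,T. \tag{2}$$
So a deficit is allowed only at the cap, and a surplus only at the floor. The model of [16] has no floor; our counterexamples are valid with or without it.

Throughout, a *market* is required to satisfy two conditions.

**(A1)** The processes $D$ and $PF\le PC$ are adapted and bounded. Each $c^i$ is convex in $x\in\mathbb R^{n_i}$, measurable in $\omega$, and bounded on bounded sets uniformly in $\omega$.

**(A2)** The sets $X^i(\omega)$ are nonempty, closed, convex, measurable in $\omega$ and uniformly bounded. There is a constant $L$ such that every bounded adapted $x$ admits a feasible plan $\hat x$ with $|x-\hat x|\le L\operatorname{dist}(x,X^i(\omega))$.

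Condition (A2) is a constraint qualification. Suppose the constraints read $x_t\in X_t(x_{t-1},\omega)$, with sets that are $\mathscr F_t$-measurable, nonempty along feasible histories, and uniformly Lipschitz in $x_{t-1}$ on their domains. Then one obtains $\hat x_t$ by projecting $x_t$ onto $X_t(\hat x_{t-1},\omega)$. By Hoffman's bound, this covers polyhedral constraints with fixed matrices and relatively complete recourse.

### 2.2 Spectral Risk Measures

A *spectrum* is a nondecreasing function $\sigma:(0,1)\to[0,\infty)$ with integral one. The corresponding risk measure [2], for a bounded loss with distribution function $F_Y$, is
$$\rho_\sigma(Y)=\int_0^1F_Y^{-1}(u)\,\sigma(u)\,du .$$
Its set of *confidence levels* is
$$\Lambda_\sigma=\{u\in(0,1):\ \sigma\text{ is constant on no neighborhood of }u\}.$$
This is the support, in $(0,1)$, of the measure representing $\rho_\sigma$ as a mixture of Average Values-at-Risk [15]. It is empty for a risk-neutral agent, and has at most one point for the measure in [16, (31)]. It is all of $(0,1)$ if $\sigma$ is strictly increasing, as for the Gini spectrum $\sigma(u)=1+\kappa(2u-1)$ with $0<\kappa\le1$.

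If $\Lambda_\sigma=\{\alpha_1,\dots,\alpha_r\}$, then by [21], for suitable weights $\kappa_j\ge0$,
$$\rho_\sigma(Y)=\min_{u\in\mathbb R^r}\mathbb E\Big[\kappa_0Y+\sum_{j=1}^r\kappa_j\Big(u_j+\frac{[Y-u_j]^+}{1-\alpha_j}\Big)\Big], \tag{3}$$
and the minimum is attained at quantiles of $Y$.

We need the following standard properties [10, Chapter 4 and Appendix A]. The measure $\rho_\sigma$ is coherent and monotone for the convex order. If $\xi$ has the law of $\sigma$ under Lebesgue measure, then $\mathbb E[\xi Y]\le\rho_\sigma(Y)$, with equality when $\xi$ and $Y$ are comonotone. This is the Hardy–Littlewood inequality.

Let $\rho_{\sigma,t}(Y)$ denote $\rho_\sigma$ applied to the conditional law of $Y$ given $\mathscr F_t$. Each agent evaluates losses by one of two criteria:
$$R=\rho_\sigma\quad\text{(global)},\qquad R=\rho_{\sigma,0}\circ\dots\circ\rho_{\sigma,T-1}\quad\text{(nested)}.$$
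They coincide if $T=1$ or $\sigma\equiv1$. Both are convex and monotone. They are also continuous along uniformly bounded sequences converging in probability, since for every $K>0$
$$|\rho_{\sigma,t}(Y)-\rho_{\sigma,t}(Y')|\le K\,\mathbb E_t|Y-Y'|+\|Y-Y'\|_\infty\int_0^1[\sigma(u)-K]^+du .$$

### 2.3 Complementarity and Cost-Hedging Formulations

**Definition 1 (Equilibrium).** An *equilibrium* consists of adapted prices $\pi$ and feasible plans $x^i$ such that (2) holds and each $x^i$ minimizes $R^i(Y^i(\cdot,\pi))$ over the feasible plans of agent $i$.

For $T=1$, and apart from the floor, this is the model (33)–(34) of [16]. In the *cost-hedging model*, agent $i$ minimizes instead
$$R^i(c^i(x^i))-\mathbb E\sum_t\langle\pi_t,S^i_tx^i_t\rangle .$$
By [16, Theorem 7], this is the objective that corresponds to the cost-minimization game. The clearing rule (2) corresponds to a risk-neutral representative of the consumers.

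**Proposition 2 (Solvability of the Cost-Hedging Model).** *In every market, the cost-hedging model has an equilibrium for arbitrary spectra and either criterion.*

*Proof.* Feasible plans and admissible prices form nonempty, closed, bounded, convex subsets of $L_2$. On these sets the function
$$\sum_iR^i(c^i(x^i))+\mathbb E\sum_t\Big\langle\pi_t,\,D_t-\sum_iS^i_tx^i_t\Big\rangle$$
is continuous, convex in $x$ and affine in $\pi$. Hence it has a saddle point [8, Chapter VI]. Minimality in $x$ separates by agents, and maximality in $\pi$ is (2). □

For Definition 1 the situation is different.

**Theorem 3 (Classification of Spectral Measures).** *Fix a spectrum $\sigma$ and a horizon $T$. Consider all markets satisfying* (A1)–(A2), *on all filtered probability spaces, in which each agent is risk neutral or has spectrum $\sigma$.*

1. *For the nested criterion and $T\ge1$, all these markets have an equilibrium if and only if $\Lambda_\sigma$ has Lebesgue measure zero.*
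2. *For the global criterion and $T\ge2$, all these markets have an equilibrium if and only if $\Lambda_\sigma$ is finite.*

Sufficiency is proved in Theorem 7, and necessity in Theorem 9.

## 3 Limits of Weighted Random Vectors

A weak limit of equilibria need not be an equilibrium, since averaging prices changes their risk. We work instead with pointwise cluster points, chosen so as to preserve certain conditional expectations.

Fix sigma-algebras $\mathscr G\subset\mathscr H$. A *$\mathscr G$-subsequence* is given by $\mathscr G$-measurable random indices $n_1<n_2<\cdots$. Passing to one commutes with conditioning on any sigma-algebra containing $\mathscr G$. Countably many bounded sequences of $\mathscr G$-measurable vectors converge a.s. along a common $\mathscr G$-subsequence, by [13] and a diagonal argument. Also, if $Z^n$ and $Z$ are $\mathscr H$-measurable and $Z$ is a.s. a cluster point of $(Z^n)$, then $Z^n\to Z$ along an $\mathscr H$-subsequence: let $n_j$ be the first $n>n_{j-1}$ with $|Z^n-Z|\le1/j$.

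Call $A\in\mathscr H$ *rigid* if each $\mathscr H$-measurable subset of $A$ is a.s. of the form $A\cap G$ with $G\in\mathscr G$. On a rigid set, every bounded $\mathscr H$-measurable vector coincides with a $\mathscr G$-measurable one. Let $\Omega_r$ be a countable union of rigid sets having maximal probability. Its complement contains no rigid set of positive probability.

**Lemma 4.** *Let $B\in\mathscr H$ be disjoint from $\Omega_r$, with $\mathbb P(B)>0$, and let $V$ be a bounded $\mathscr H$-measurable vector in $\mathbb R^d$. There is a bounded $\mathscr H$-measurable function $h$, not a.s. zero and vanishing outside $B$, such that $\mathbb E[hV|\mathscr G]=0$.*

*Proof.* We use induction on $d$, taking $h=1_B$ for $d=0$. Since $B$ is not rigid, it splits into sets $B_1,B_2$ for which $G_0=\{\mathbb P(B_1|\mathscr G)\,\mathbb P(B_2|\mathscr G)>0\}$ has positive probability.

Apply the induction hypothesis to the first $d-1$ coordinates of $V$ on $B_1\cap G_0$, obtaining $h_1$. Put $G_1=\{\mathbb E[|h_1|\,|\mathscr G]>0\}\subset G_0$ and apply it again on $B_2\cap G_1$, obtaining $h_2$. Let $\gamma_j=\mathbb E[h_jV_d|\mathscr G]$. If $\gamma_2=0$ a.s., take $h=h_2$. Otherwise take $h=\gamma_2h_1-\gamma_1h_2$, which is not a.s. zero because $\{\gamma_2\ne0\}\subset G_1$. □

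**Lemma 5 (Cluster Points with Countably Many Weights).** *Let $Z^n$ be uniformly bounded $\mathscr H$-measurable vectors in $\mathbb R^d$. Let $p^n=(p^n_k)$ be $\mathscr H$-measurable probability vectors on a countable set of labels. Suppose that for each $\varepsilon>0$ there is a finite set $\mathscr K_\varepsilon$ with $\sum_{k\notin\mathscr K_\varepsilon}\mathbb E[p^n_k|\mathscr G]\le\varepsilon$ for all $n$. Then, after passing to a $\mathscr G$-subsequence, there are an $\mathscr H$-measurable vector $Z$ and an $\mathscr H$-measurable probability vector $p$ such that a.s., for all $k$:*

(a) *$\mathbb E[p^n_k|\mathscr G]\to\mathbb E[p_k|\mathscr G]$ and $\mathbb E[p^n_kZ^n|\mathscr G]\to\mathbb E[p_kZ|\mathscr G]$;*

(b) *if $p_k(\omega)>0$, then $Z(\omega)$ is a cluster point of $Z^n(\omega)$ along the indices with $p^n_k(\omega)>0$.*

*Proof.* By adding a coordinate, assume that the first coordinate of $Z^n$ is $1$. Pass to a $\mathscr G$-subsequence along which $Z^n$ converges on $\Omega_r$ and each $\mathbb E[p^n_kZ^n|\mathscr G]$ converges. Along a further subsequence, each $p^n_kZ^n$ converges weakly in $L_2$ to some $V_k$. Thus $\mathbb E[p^n_kZ^n|\mathscr G]\to\mathbb E[V_k|\mathscr G]$ a.s. By the tail assumption, the first coordinates of the $V_k$ add up to one.

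Let $\mathscr C_k(\omega)$ be the set of cluster points described in (b). It is compact, possibly empty, and measurable in $\omega$. The distance from $p^n_kZ^n$ to the convex hull of $\{0\}\cup\mathscr C_k$ tends to zero, so $V_k$ lies in that hull by Mazur's lemma. Carathéodory's theorem gives a measurable representation
$$V_k=\sum_{l=0}^d\lambda_{kl}Z_{kl},\qquad\lambda_{kl}\ge0,\qquad Z_{kl}\in\mathscr C_k\ \text{ where }\lambda_{kl}>0,$$
with bounded $Z_{kl}$. The first coordinates show that $\sum_{k,l}\lambda_{kl}=1$.

Consider all nonnegative $\mathscr H$-measurable families $(\mu_{kl})$ such that $\sum_{k,l}\mu_{kl}\le1$, each $\mu_{kl}$ vanishes where $\lambda_{kl}$ does, and
$$\mathbb E\Big[\sum_l\mu_{kl}Z_{kl}\,\Big|\,\mathscr G\Big]=\mathbb E[V_k|\mathscr G]\quad\text{for all }k .$$
They form a nonempty convex set, compact for the product of the weak $L_2$ topologies. Let $\mu$ be an extreme point. Taking expectations of first coordinates gives $\sum_{k,l}\mu_{kl}=1$.

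Outside $\Omega_r$, only one $\mu_{kl}$ is positive. Otherwise two of them, $\mu_{kl}$ and $\mu_{k'l'}$, would exceed some $\varepsilon>0$ on a set $B$ as in Lemma 4. Apply that lemma to $V=(Z_{kl},Z_{k'l'})$ and scale $h$ so that $|h|\le\varepsilon$. Replacing the two weights by $\mu_{kl}\pm h$ and $\mu_{k'l'}\mp h$ contradicts extremality.

On $\Omega_r$, every $Z_{kl}$ with positive weight equals $\lim Z^n$. Therefore, at almost every $\omega$, the $Z_{kl}$ with $\mu_{kl}>0$ have a common value $Z(\omega)$. This $Z$ and $p_k=\sum_l\mu_{kl}$ satisfy (a) and (b). □

The case of a single label yields the fixed-point property that starts our construction.

**Lemma 6.** *Let $K=K_0\times\dots\times K_T$ be a product of nonempty compact convex sets in Euclidean spaces. Let $f:K\times\Omega\to K$ be continuous in its first argument and measurable in the second. There is an adapted $K$-valued process $y$ with $y_t=\mathbb E_t[f_t(y)]$ for all $t$.*

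*Proof.* Fix $\varepsilon>0$. As $C(K;K)$ is separable, there are a finitely valued random variable $\chi_T$ and continuous maps $f^\varepsilon(\cdot,\chi_T):K\to K$ with $\mathbb E\sup_K|f-f^\varepsilon|\le\varepsilon$. For $t=T-1,\dots,0$, round the conditional law of $\chi_{t+1}$ given $\mathscr F_t$ to a finite $\varepsilon$-net of the simplex, in the $\ell_1$ norm. Call the result $\chi_t$. It is $\mathscr F_t$-measurable.

Consider the finite Markov chain in which the state $\chi_t$ is itself the law of the next state. Brouwer's theorem gives functions $y_t(\chi_0,\dots,\chi_t)\in K_t$ solving the required equations for $f^\varepsilon$ and this chain. Replacing one transition by the true conditional expectation causes an error of at most $\varepsilon\max_{y\in K}|y|$. Letting $\varepsilon\to0$ along a suitable sequence, we obtain adapted $y^n$ with $y^n_t-\mathbb E_t[f_t(y^n)]\to0$ a.s.

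Put $M^n_t=\mathbb E_t[f(y^n)]$, and assume that the constants $M^n_0$ converge. If $M^n_t\to M_t$ along an $\mathscr F_t$-subsequence, Lemma 5 with one label gives a further $\mathscr F_{t+1}$-subsequence along which $M^n_{t+1}\to M_{t+1}$, with $\mathbb E_tM_{t+1}=M_t$. After $T$ steps, $y^n_t$ converges to the $t$-th block $y_t$ of $M_t$. By continuity $M_T=f(y)$, so $M_t=\mathbb E_t[f(y)]$. □

## 4 Equilibrium for Null Sets of Confidence Levels

**Theorem 7 (Existence).** *Assume* (A1)–(A2). *Suppose each agent $i$ uses either a nested criterion with $\Lambda_{\sigma^i}$ of measure zero, or a global criterion with $\Lambda_{\sigma^i}$ finite. Then the market has an equilibrium.*

The proof occupies this section. We write a system that implies equilibrium, solve it for truncated spectra, and pass to the limit. The index $i$ is omitted when possible.

### 4.1 A Complementarity System

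By (3), an agent with a global criterion can be replaced by a risk-neutral agent having an extra stage-0 decision $u$ in a large cube. Its new loss is the integrand in (3), and (A2) is preserved. So we may assume that all criteria are nested, provided we use only these properties of $Y$: it is convex in $x$, continuous in $(x,\pi)$, measurable in $\omega$, and uniformly bounded on bounded sets.

Fix a cube containing all admissible prices. Let $\nu_0$ be a Lipschitz constant of $Y(\cdot,\pi,\omega)$ on $X(\omega)$, valid for all $\omega$ and all $\pi$ in this cube. With $\nu=(1+L)\nu_0+1$, define
$$\tilde Y(x,\pi,\omega)=\min_{x'\in X(\omega)}\{Y(x',\pi,\omega)+\nu|x-x'|\}.$$
This function is convex and $\nu$-Lipschitz in $x$, continuous in $\pi$, and equal to $Y$ on $X(\omega)$. For $x,\hat x$ as in (A2) and $x'\in X(\omega)$ we have $Y(x',\pi)\ge Y(\hat x,\pi)-\nu_0|x'-x|-\nu_0|x-\hat x|$. Hence
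$$\tilde Y(x,\pi)\ge Y(\hat x,\pi)+\operatorname{dist}(x,X). \tag{4}$$

Since $\Lambda_\sigma$ is null, $(0,1)$ is covered up to a null set by disjoint intervals on which $\sigma$ is constant. Splitting one of them if necessary, we label them $k=1,2,\dots$. Let $m_k>0$ be their lengths and $s_k$ the values of $\sigma$, so that $\sum m_k=\sum m_ks_k=1$.

For each agent we seek bounded adapted processes $x_t$, $J_t\in\mathbb R$ and $g_t\in\mathbb R^{n_i}$, adapted multipliers $v_t=(v_{t,k})_k$, and adapted probability vectors $p_t=(p_{t,k})_k$. Write $g_{t,t}$ for the block of $g_t$ corresponding to $x_t$, and set $\xi_t=\sum_ks_kp_{t,k}$. The conditions are
$$x\in X(\omega),\quad J_T=\tilde Y(x,\pi),\quad g_T\in\partial_x\tilde Y(x,\pi),\quad g_{t,t}=0\ \ (0\le t\le T), \tag{5}$$
and, for $t<T$ and all labels $k,l$,
$$\mathbb E_t[p_{t+1,k}]=m_k, \tag{6}$$
$$p_{t+1,k}>0\ \Longrightarrow\ s_kJ_{t+1}-v_{t,k}\ge s_lJ_{t+1}-v_{t,l}, \tag{7}$$
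$$(J_t,g_t)=\mathbb E_t[\xi_{t+1}(J_{t+1},g_{t+1})]. \tag{8}$$

We claim that (5)–(8) make $x$ optimal at the prices $\pi$. Draw a label $k$ with probability $p_{t+1,k}$. By (6), the conditional law of $s_k$ given $\mathscr F_t$ is the law of $\sigma$. The Hardy–Littlewood inequality gives $\mathbb E_t[\xi_{t+1}J']\le\rho_{\sigma,t}(J')$ for every bounded $\mathscr F_{t+1}$-measurable $J'$.

Given $\mathscr F_t$, the vector $v_t$ is fixed. By (7), any two realizations $(J,k)$ and $(\bar J,l)$ of $J_{t+1}$ and the label then satisfy $(s_k-s_l)(J-\bar J)\ge0$. So the inequality is an equality for $J'=J_{t+1}$. With $\Xi=\xi_1\cdots\xi_T$, backward induction yields
$$R(Y(x,\pi))=\mathbb E[\Xi\,Y(x,\pi)],\qquad R(Y(x',\pi))\ge\mathbb E[\Xi\,Y(x',\pi)]$$
for every feasible $x'$. Moreover, the subgradient inequality and (8) give
$$\mathbb E\big[\Xi\,(\tilde Y(x',\pi)-\tilde Y(x,\pi))\big]\ge\mathbb E[\Xi\langle g_T,x'-x\rangle]=\sum_{t=0}^T\mathbb E\big[\xi_1\cdots\xi_t\langle g_{t,t},x'_t-x_t\rangle\big]. \tag{9}$$
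The last sum is zero by (5), which proves the claim. It remains to solve (5)–(8) for all agents, together with (2).

### 4.2 Truncated Spectra

For $n\ge2$, merge all labels $k\ge n$ into one label $n$, carrying their total mass and their mean value. Then replace each value $s$ by $(1-1/n)s+1/n$. The resulting masses $m^n_k$ and values $s^n_k$, $k\le n$, are positive, and $\sum m^n_k=\sum m^n_ks^n_k=1$. They converge to $m_k$ and $s_k$, and
$$\sum_{k>K}m^n_k(1+s^n_k)\le\sum_{k>K}m_k(2+s_k)\qquad\text{for all }n,K. \tag{10}$$

To solve the system with these data, let $x$ range in a cube $Q$ containing every $X(\omega)$ in its interior. Let $B\ge\nu$ bound $|\tilde Y|$ for $x\in Q$ and $\pi$ in the price cube. Confine the entries of $(J_t,g_t)$ to $[-B,B]$, those of $v_t$ to $[-B',B']$ with $B'>B\max_ks^n_k$, and $p_t$ to the simplex. With $\operatorname{Proj}$ denoting projection onto the relevant set, consider
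$$\begin{aligned}
x_t&=\operatorname{Proj}(x_t-g_{t,t}),&\pi_t&=\operatorname{Proj}_{\Pi_t}\Big(\pi_t+D_t-\sum_iS^i_tx^i_t\Big),\\
p_{t+1}&=\operatorname{Proj}(p_{t+1}+J_{t+1}s^n-v_t),&v_t&=\operatorname{Proj}(v_t+\mathbb E_t[p_{t+1}]-m^n),\\
(J_t,g_t)&=\operatorname{Proj}\,\mathbb E_t[\xi_{t+1}(J_{t+1},g_{t+1})],&(J_T,g_T)&=\big(\tilde Y(x,\pi),\ x+g_T-\operatorname{prox}(x+g_T)\big).
\end{aligned}$$
Here $\operatorname{prox}$ is the proximal map of $\tilde Y(\cdot,\pi,\omega)$, which moves points by at most $\nu$. After naming the two conditional expectations as additional stage-$t$ unknowns, these equations, for all agents jointly, have the form in Lemma 6. So they have an adapted solution.

The equations for $\pi$ and $p$ give (2) and (7). The last equation gives $g_T\in\partial_x\tilde Y(x,\pi)$.

If (6) failed, there would be labels $k,l$ and an event in $\mathscr F_t$ of positive probability on which $\mathbb E_t[p_{t+1,k}]>m^n_k$ and $\mathbb E_t[p_{t+1,l}]<m^n_l$. On that event $v_{t,k}=B'$ and $v_{t,l}=-B'$, so (7) forces $p_{t+1,k}=0$, a contradiction. Thus (6) holds and $\mathbb E_t\xi_{t+1}=1$. The projection defining $(J_t,g_t)$ is therefore inactive, which gives (8).

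Now use (9) with $x'=\hat x$. Its right side is nonnegative by the equation for $x_t$, so (4) implies $\mathbb E[\Xi\operatorname{dist}(x,X)]\le0$. Since $\Xi>0$, the plan $x$ is feasible. It is then interior to $Q$, so $g_{t,t}=0$ and (5) holds.

Finally, subtract $v_{t,1}$ from all the $v_{t,k}$. Every label has positive conditional probability, so (7) gives $|v_{t,k}|\le B|s^n_k-s^n_1|$. For each fixed $k$ this bound is uniform in $n$. We mark the solution with a superscript $n$, and set $p^n_{t,k}=v^n_{t,k}=0$ for $k>n$.

### 4.3 Passing to the Limit

Let $W^n_t$ collect $\pi^n_t$ and the vectors $(x^n_t,J^n_t,g^n_t)$ of all agents. These are uniformly bounded, and their dimension does not depend on $n$. Along a subsequence $W^n_0$ converges.

Suppose $W^n_s\to W_s$ for $s\le t$ along an $\mathscr F_t$-subsequence. The relations (6)–(8) for stage $t$ and later stages remain valid along it. Refine it so that every $v^n_{t,k}$ converges. Apply Lemma 5 with $\mathscr G=\mathscr F_t$, $\mathscr H=\mathscr F_{t+1}$ and $Z^n=W^n_{t+1}$. The labels are the tuples $(k_1,\dots,k_N)$, with weights $\prod_ip^{i,n}_{t+1,k_i}$. The tail assumption follows from (6) and (10).

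Let $W_{t+1}$ be the resulting vector, and let $p^i_{t+1}$ be the marginals of the resulting weights. By (a) and the uniform bound (10), relations (6) and (8) hold in the limit. If $p^i_{t+1,k}(\omega)>0$, then (b) gives indices along which $p^{i,n}_{t+1,k}(\omega)>0$ and $W^n_{t+1}(\omega)\to W_{t+1}(\omega)$. So (7) also holds in the limit. Pass to an $\mathscr F_{t+1}$-subsequence with $W^n_{t+1}\to W_{t+1}$, and continue.

After $T$ steps all the $W^n_t$ converge a.s. Conditions (2) and (5) are closed for each fixed $\omega$, so the limit satisfies them. By Section 4.1 it is an equilibrium, and Theorem 7 is proved. □

## 5 A Market without Equilibrium

The market below has a single candidate for the equilibrium investments. There, supply capacity equals demand in every scenario, so the price may lie anywhere between floor and cap. The investment of the risk-averse producer is optimal only if the price is as risky as a fair coin toss, and we show that no admissible function of the scenario is that risky.

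### 5.1 The Uncertainty

Let $\tau$ be uniform on $[0,1]$ and revealed at stage 1. A cost shock $\eta\in[0,1]$ is specified in one of two ways.

- **Case I: $\Lambda_\sigma$ has positive measure.** Take $T=1$ and $\eta=\tau$.
- **Case II: $\Lambda_\sigma$ is infinite.** Take $T=2$. The shock is revealed at stage 2, and $\mathbb P(\eta\le y\,|\,\tau)=ye^{\tau(y-1)}$ for $y\in[0,1]$.

Nothing else is revealed. In both cases $G_\tau(y)=\mathbb P(\eta\le y|\tau)$ is nonincreasing in $\tau$, and $\eta$ has a density between $1/e$ and $2$ on $[0,1]$.

The distribution function of $\eta$ plus an independent fair $\{0,1\}$ coin is
$$H(y)=\tfrac12\,\mathbb E[G_\tau(y)+G_\tau(y-1)].$$
Both $H:[0,2]\to[0,1]$ and its inverse are Lipschitz. Let $\rho^*$ be the value of $\rho_\sigma$ at this law, and set
$$\varphi(y)=\int_0^y\sigma(H(r))\,dr,\qquad\beta(\tau)=\mathbb E[\varphi(\eta+1)-\varphi(\eta)\,|\,\tau].$$
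The function $\varphi$ is continuous and convex on $[0,2]$. Since $\sigma$ is not constant and $H(y+1)=H(y)+\frac12$ on $[0,1]$, the nondecreasing function $\varphi(y+1)-\varphi(y)$ is not constant. Consequently, in both cases $\beta$ is bounded, nondecreasing and not a.s. constant.

For a measurable function $\zeta$ of $\tau$ with values in $[-1,1]$, put $U_\zeta=\eta+(1+\zeta)/2$.

**Lemma 8.** *If $\mathbb E[\zeta\beta]=0$, then $\rho_\sigma(U_\zeta)<\rho^*$.*

*Proof.* For any $U$ with values in $[0,2]$ and distribution function $F$,
$$\rho_\sigma(U)=\int_0^2\!\int_{F(y)}^1\sigma(u)\,du\,dy,\qquad\mathbb E\varphi(U)=\int_0^2\sigma(H(y))(1-F(y))\,dy .$$
Subtracting the same identities for $H$, we get
$$\rho_\sigma(U)=\rho^*+\mathbb E\varphi(U)-\int\varphi\,dH-\Delta(F), \tag{11}$$
where
$$\Delta(F)=\int_0^2\!\int_{H(y)}^{F(y)}\big(\sigma(u)-\sigma(H(y))\big)\,du\,dy\ \ge0 .$$

On an enlarged space let $\tilde U=\eta+\iota$, where $\iota\in\{0,1\}$ has conditional mean $(1+\zeta)/2$ given $(\tau,\eta)$. Its distribution function $\tilde F$ is continuous, and
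$$\tilde F(y)-H(y)=-\tfrac12\,\mathbb E\big[\zeta\,(G_\tau(y)-G_\tau(y-1))\big]. \tag{12}$$
The hypothesis gives $\mathbb E\varphi(\tilde U)=\int\varphi\,dH$. As $U_\zeta$ is a conditional expectation of $\tilde U$, we have
$$\mathbb E\varphi(U_\zeta)\le\mathbb E\varphi(\tilde U),\qquad\rho_\sigma(U_\zeta)\le\rho_\sigma(\tilde U)=\rho^*-\Delta(\tilde F).$$
Suppose that $\rho_\sigma(U_\zeta)\ge\rho^*$. These inequalities and (11) for $U_\zeta$ then imply
$$\Delta(\tilde F)=0,\qquad\mathbb E\varphi(U_\zeta)=\mathbb E\varphi(\tilde U). \tag{13}$$

Let $\Gamma=H^{-1}(\Lambda_\sigma)\subset(0,2)$. The first equality in (13) forces $\tilde F=H$ on $\Gamma$. Indeed, if $\tilde F(y_0)>H(y_0)\in\Lambda_\sigma$, then $H(y)<H(y_0)<\tilde F(y)$ for all $y$ slightly below $y_0$. The inner integral in $\Delta(\tilde F)$ is positive for such $y$. The opposite inequality is excluded in the same way, using $y$ slightly above $y_0$.

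We claim that, with positive probability, $\zeta=0$ and the interval $(\eta,\eta+1)$ meets $\Gamma$.

In Case I, the function (12) has derivative $-\zeta(y)/2$ a.e. on $(0,1)$ and $\zeta(y-1)/2$ a.e. on $(1,2)$. This derivative vanishes a.e. on $\Gamma$, which has positive measure. So $\zeta(\tau)=0$ on a set of positive measure on which $\tau$ or $\tau+1$ is a density point of $\Gamma$. The claim follows.

In Case II, let $A(y)=y\,\mathbb E[\zeta e^{\tau(y-1)}]$, an entire function. Up to the factor $-\frac12$, the function (12) equals $A(y)$ on $[0,1]$ and $\mathbb E\zeta-A(y-1)$ on $[1,2]$. One of these intervals contains infinitely many points of $\Gamma$, so $A$ is constant, and equal to $A(0)=0$. Uniqueness of Laplace transforms gives $\zeta=0$ a.s. Any given point of $\Gamma$ lies in $(\eta,\eta+1)$ with positive probability, and the claim follows again.

On the event in the claim, $\varphi$ is not affine on $[\eta,\eta+1]$, so $\varphi(\eta+\frac12)<\frac12\varphi(\eta)+\frac12\varphi(\eta+1)$. This contradicts the second equality in (13). □

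### 5.2 The Two Producers

One good is traded, at stage 1 only, with demand $D=4$ and price $\pi\in[0,1]$.

**Producer 1** uses the criterion $\rho_\sigma$. It builds a must-run capacity $z\in[0,2]$ and delivers $q^1=z$, at total cost
$$\tfrac M2(z-1)^2-\rho^*z+(1+\eta)q^1 .$$

**Producer 2** is risk neutral. At stage 0 it chooses adjustments $(a,b)\in[-a_0,a_0]^2$ to an existing plant, at cost $\frac12(a+b\,\mathbb E\beta)$. It then delivers, at no further cost, any amount
$$0\le q^2\le\bar q(a,b,\tau):=3+a-a^4+b\beta(\tau)+w(a,\tau).$$
Here $w(a,\tau)=\psi(a)\sin(\tau/a^4)$ and $\psi(a)=e^{-1/a^2}$, both set to zero at $a=0$.

Since $\beta$ is not constant, there is $c>0$ with $\mathbb E|\delta+b\beta|\ge c(|\delta|+|b|)$ for all real $\delta,b$. Fix $a_0\in(0,\frac12]$ so small that $10a_0^3\le c/2$ and, for $|a|,|b|\le a_0$ and all $\tau$,
$$\bar q\ge1,\qquad|\partial_aw|\le|a|^3,\qquad|\partial^2_aw|\le a^2,\qquad4\psi(a)/c\le a^4 .$$
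Then $\bar q$ is smooth, concave and uniformly Lipschitz in $(a,b)$, and the market satisfies (A1)–(A2).

**Theorem 9 (Nonexistence).** *In both cases, if $M$ is large enough, this market has no equilibrium. The same is true if the price floor is removed.*

*Proof.* Without a floor, Producer 2 delivers nothing where $\pi<0$. This creates a deficit, which requires $\pi=1$. So $\pi\ge0$ in any equilibrium, and it suffices to treat the model with a floor.

Let $M>4/a_0$ and suppose an equilibrium exists. Put
$$\zeta=1-2\pi,\qquad d=z-1,\qquad\delta=d+a-a^4,\qquad\ell=\delta+b\beta .$$
The excess capacity $z+\bar q-4$ equals $\ell+w$. Where it is negative there is a deficit, so $\pi=1$. Where it is positive, $\pi=0$, since at a positive price Producer 2 would deliver $\bar q$ and create a surplus. Thus
$$\zeta\,(\ell+w)=|\ell+w|. \tag{14}$$

The loss of Producer 1 is $\frac M2d^2-\rho^*z+zU_\zeta$. By coherence, and since $|\rho^*-\rho_\sigma(U_\zeta)|\le2$, its optimal choice satisfies
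$$Md=\rho^*-\rho_\sigma(U_\zeta),\qquad|d|<a_0/2. \tag{15}$$

Producer 2 maximizes $\mathbb E[\pi\bar q]-\frac12(a+b\,\mathbb E\beta)$. The derivative in $b$ is $-\frac12\mathbb E[\zeta\beta]$, so $b\,\mathbb E[\zeta\beta]\le0$. The derivative in $a$ is $-\frac12\mathbb E\zeta+r$ with $|r|\le5|a|^3$. It vanishes if $|a|<a_0$. If $|a|=a_0$, its product with $a$ is nonnegative, and $\delta$ has the sign of $a$. In either case $\delta\,\mathbb E\zeta\le10|a|^3|\delta|$, and therefore
$$\mathbb E[\zeta\ell]\le10|a|^3|\delta|. \tag{16}$$

By (14), (16) and $|w|\le\psi(a)$,
$$c(|\delta|+|b|)\le\mathbb E|\ell|\le\mathbb E[\zeta\ell]+2\psi(a)\le\tfrac c2|\delta|+2\psi(a).$$
Hence
$$|\delta|+|b|\le4\psi(a)/c\le a^4. \tag{17}$$
In particular $|b|<a_0$, so $\mathbb E[\zeta\beta]=0$. Lemma 8 and (15) now give $d>0$. Also $|d+a|\le2a^4\le|a|/2$ by (17), so
$$0<|a|\le2d. \tag{18}$$

It remains to show that for $a\ne0$ the price is almost as risky as a coin toss. Below, $C$ denotes constants independent of $M$ and of the equilibrium. Let $\zeta_0=\operatorname{sign}\sin(\tau/a^4)$. Its integral over any interval is at most $Ca^4$ in absolute value. By the second mean value theorem,
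$$|\mathbb E[\zeta_0h(\tau)]|\le Ca^4\sup|h|\qquad\text{for every monotone }h. \tag{19}$$
Relation (14) implies $(\zeta-\zeta_0)(\ell+w)\ge0$. Using (16), (17) and (19),
$$\psi(a)\,\mathbb E\big[|\sin(\tau/a^4)|\,|\zeta-\zeta_0|\big]=\mathbb E[(\zeta_0-\zeta)w]\le\mathbb E[(\zeta-\zeta_0)\ell]\le C\psi(a)|a|^3 .$$
Since $\mathbb P(|\sin(\tau/a^4)|\le|a|)\le C|a|$, Markov's inequality gives $\mathbb P(|\zeta-\zeta_0|>|a|)\le C|a|$.

Because $\zeta_0=\pm1$, formula (12) written for $\zeta_0$ gives the distribution function of $U_{\zeta_0}$ itself. By (19), that function is within $Ca^4$ of $H$. Thus, for all $y$,
$$\mathbb P(U_\zeta\le y)\le\mathbb P(U_{\zeta_0}\le y+|a|)+C|a|\le H(y)+C|a| .$$
As $H^{-1}$ is Lipschitz, the quantile function of $U_\zeta$ is at least $H^{-1}-C|a|$. Hence $\rho_\sigma(U_\zeta)\ge\rho^*-C|a|$. With (15) and (18) this gives $0<Md\le2Cd$, which is impossible for $M>2C$. □

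Adding stages at which nothing is revealed, decided or traded changes neither criterion. So Case I gives necessity in Theorem 3(1) for all $T\ge1$, and Case II gives necessity in Theorem 3(2) for all $T\ge2$. This completes the proof of Theorem 3.

**Remark 10 (Coins and Scenario Trees).** Suppose an independent fair coin, affecting no cost or constraint, is also revealed at stage 1. Then $z=1$, $a=b=0$, $q^2=3$, with $\pi\in\{0,1\}$ given by the coin, is an equilibrium. So this market can clear, but only at prices that are random given its fundamentals.

The obstruction also disappears after discretization. On a finite scenario tree only finitely many conditional probabilities occur. Hence $\sigma$ can be replaced by a step function without changing either criterion, and Theorem 7 applies. Solvability on every finite tree therefore does not imply solvability of the underlying model.

## 6 Two-Stage Markets with Semialgebraic Data

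The oscillating term $w$ is not found in the usual capacity expansion models. Call a two-stage market *semialgebraic* if its data depend on $\omega$ through a random vector $\theta$, with each $c^i(x,\theta)$ and the graph of each $X^i(\theta)$ semialgebraic. We include $D_1$, $PF_1$ and $PC_1$ among the entries of $\theta$, whose law is arbitrary. Linear and convex quadratic models with random coefficients are of this type.

**Theorem 11.** *Every semialgebraic two-stage market satisfying* (A1)–(A2) *has an equilibrium, for arbitrary spectra.*

*Proof.* Write $x^i=(z^i,q^i)$, and let these variables range in cubes containing the feasible sets. For $\lambda\in(0,1]$ define
$$c^i_\lambda(x^i,\theta)=c^i(x^i,\theta)+\lambda|q^i|^2+\nu\operatorname{dist}(x^i,X^i(\theta)),\qquad\rho^i_\lambda=(1-\lambda)\rho_{\sigma^i}+\lambda\mathbb E .$$
Let $Y^i_\lambda$ be the loss (1) with cost $c^i_\lambda$. By (A2), one large $\nu$ ensures, for all $\lambda$, all admissible prices and all adapted $x$ in the cube,
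$$Y^i_\lambda(x,\pi)\ge Y^i_\lambda(\hat x,\pi)+\operatorname{dist}(x,X^i). \tag{20}$$

For given $(\lambda,z,\theta)$, the function
$$\sum_ic^i_\lambda((z^i,q^i),\theta)+\Big\langle\pi_1,\,D_1-\sum_iS^i_1q^i\Big\rangle-\lambda|\pi_1|^2$$
has a unique saddle point $(q,\pi_1)(\lambda,z,\theta)$, with $q$ in the cubes and $\pi_1\in\Pi_1$. This point is continuous in $z$. By the Tarski–Seidenberg theorem it is semialgebraic in $(\lambda,z,\theta)$.

Associate to $(z,\pi_0)$ the prices $\pi=(\pi_0,\pi_1(\lambda,z,\theta))$. Let agent $i$ respond with the minimizers of the convex function
$$z'\mapsto\rho^i_\lambda\Big(\min_{q'}Y^i_\lambda((z',q'),\pi)\Big),$$
and let the stage-0 price respond with the maximizers of $\langle\cdot,D_0-\sum_iS^i_0z^i\rangle$ over $\Pi_0$. All these objectives are jointly continuous, so Kakutani's theorem gives a fixed point $(z^\lambda,\pi^\lambda_0)$. Complete it with the saddle point to obtain $(x^\lambda,\pi^\lambda)$.

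By monotonicity, $x^{i,\lambda}$ minimizes $\rho^i_\lambda(Y^i_\lambda(\cdot,\pi^\lambda))$ over adapted processes in the cube. It is feasible, by (20) and the strict monotonicity of $\rho^i_\lambda$. Condition (2) holds at stage 0, and at stage 1 with $D_1-2\lambda\pi^\lambda_1$ in place of $D_1$.

The maps $\theta\mapsto(q,\pi_1)(\lambda,z,\theta)$, indexed by $(\lambda,z)$, form a uniformly bounded semialgebraic family. The subgraphs of the coordinates of such a family have finite Vapnik–Chervonenkis dimension [23]. A uniformly bounded class with this property is totally bounded in $L_1$ of any probability measure [24, Theorem 2.6.7]. Hence $(x^\lambda,\pi^\lambda)$ converges a.s. along some sequence $\lambda\to0$. Feasibility and (2) pass to the limit pointwise. Optimality against each feasible plan passes to the limit by the continuity noted in Section 2.2. □

## Concluding Remarks

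Theorem 3 measures what time consistency contributes to solvability. Nesting enlarges the admissible sets of confidence levels from finite sets to null sets, and no further. For instance, a mixture with positive weights at the levels $1-2^{-j}$, $j\ge1$, guarantees an equilibrium when nested, but not when applied to the total profit over three stages. A strictly increasing spectrum gives no guarantee in either form, however close it is to risk neutrality.

The classification concerns guarantees over all markets satisfying (A1)–(A2). Our counterexample is degenerate by design, and we make no claim about generic data. We also leave open the classification of measures that are not spectral, the case of unbounded data, and whether Theorem 11 extends to linear markets with three or more stages.
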